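\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Rates for Train-Then-Prune:\\ Deleting One Basis Function at a Time Under Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Train-then-prune is a standard way to obtain a compact model: fit many basis functions, delete those with small coefficients, and refit. We determine its worst-case error for one layer, such as the basis of a function encoder, that is trained with weight decay under a smooth loss and pruned one function at a time. Suppose the wide model fits the tasks with total coefficient magnitude $M$, and let $\delta_j$ bound the Kolmogorov widths of the set of basis functions. With suitable weight decay, magnitude pruning to $k$ functions has loss $O(M^2k^{-2}\sum_{j<k}\delta_j^2)$. The bound needs no incoherence assumption and does not depend on the initial width or the number of tasks. It holds for frozen basis functions. If they are retrained, it holds with probability $0.99$ when each deletion is drawn at random from the smaller half. For frozen functions the bound is tight for every positive width sequence with $\delta_1$ comparable to $\delta_0$. For shallow ReLU networks on a ball in dimension $d\ge4$, with bounded input density, it equals $O(M^2k^{-1-3/d})$, the best exponent available to networks of bounded norm. Weighting the magnitudes by leverage improves the general bound to $O(M^2\delta_{\lfloor k/2\rfloor}^2/k)$, which is optimal for polynomially decaying widths. Finally, we show that guaranteeing loss $\varepsilon$ for all bounded bases by magnitude pruning from width $B\ge2k$ to width $k\ge1/\varepsilon$ takes $\Theta(\log^2(B/k)/\varepsilon)$ rounds of refitting.
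\end{abstract}

\section{Introduction}

Choosing the width of a model involves a conflict between training and deployment. Wide models are easier to optimize, while narrow models are cheaper to evaluate. Approximation theory shows that accurate narrow networks exist, but local training of a narrow network need not find one. The usual compromise is to train a wide model and prune it, most often by repeatedly deleting the parameters of smallest magnitude and retraining \citep{han2015,frankle2019}.

We study this procedure for function encoders, which represent many tasks by ridge regression on a shared set of learned basis functions \citep{ingebrand2025}. \citet{low2025} propose a train-then-prune algorithm that scores each basis function by the variance of its coefficients. They note that the retained functions carry no guarantee, and they list non-heuristic basis selection as an open direction. The obstacle is redundancy. Learned basis functions are strongly correlated, and the size of a coefficient does not say whether its function can be replaced by the others.

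Our main result is that magnitude pruning exploits this redundancy without measuring it. The reason appears when the run is read backwards. Each deleted function can be replaced by a combination of those deleted after it, and in a redundant dictionary \emph{every} sequence has few members that are poorly approximated by their predecessors. Deleting the smallest function ensures that all the others are large enough to absorb it. Stationarity then removes the first-order cost of the deletion.

We make three contributions, all for one layer under weight decay and a smooth loss:
\begin{enumerate*}[label=(\arabic*)]
\item We find the worst-case rate of one-at-a-time magnitude pruning of a frozen basis in terms of Kolmogorov widths, and prove the same upper bound for a randomized rule that allows the basis to be retrained. For shallow ReLU networks in dimension at least four, this rate has the optimal approximation exponent.
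\item We show that a leverage-weighted rule multiplies the objective by at most $(1-D/k)^{-1/2}$, where $D<k$ bounds the effective dimension of the learned kernel during pruning. This gives a computable criterion for the number of basis functions.
\item We determine the worst-case cost of deleting several functions per round, and show that magnitude pruning can fail if it is done in one shot or without weight decay.
\end{enumerate*}

\section{Related Work}

\textbf{Function encoders: }
\citet{low2025} connect function encoders to kernels, prove generalization bounds for a fixed basis, and evaluate train-then-prune empirically. Related work studies the convergence of training through a least-squares solve \citep{dus2026} and the extraction of ordered eigenfunctions \citep{varici2025}. Rotating a basis into its principal components shortens the coefficient vector, but every original network or hidden unit must still be evaluated. Pruning removes that cost.

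\textbf{Guarantees for pruning: }
The observation that a deletion has no first-order cost at a stationary point goes back to \citet{lecun1989}, and compensation by the surviving weights to \citet{hassibi1992}. We use both ideas. \citet{elesedy2020} analyze support recovery by iterative magnitude pruning in linear models, under conditions on the design. Exact recovery by backward elimination requires a residual that is small relative to the conditioning of the dictionary \citep{couvreur2000,ament2021}. For neural networks, \citet{ye2020} prove a rate $O(1/k)$ for greedy forward selection, and $O(1/k^2)$ under an interior-point condition. They also show that backward elimination without refitting can fail. Other purpose-built selection methods have guarantees in terms of effective dimension \citep{bach2017,suzuki2020} or weak submodularity \citep{elhalabi2022}. We know of no earlier result showing that magnitude pruning attains an optimal approximation rate.

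\textbf{Approximation by shallow networks: }
The squared-error rate $O(1/k)$ of \citet{barron1993} was improved by \citet{makovoz1996}. \citet{siegel2024} found the sharp exponent $1+3/d$ for ReLU networks of bounded norm. The orthogonal greedy algorithm attains this exponent, but it searches the dictionary at every step and does not control the coefficient norm \citep{siegel2022}. The existence of narrow networks with these rates is therefore known. Our contribution is that the usual pruning rules find them.

\textbf{Subset selection and determinant arguments: }
Our analysis of the leverage rule is a weighted version of the averaging argument for greedy row removal \citep{dehoog2007,avron2013}. \citet{derezinski2018} gave a ridge version of that argument with the effective dimension. Our analysis of the magnitude rule compares successive residuals with a Gram determinant. This device is familiar from reduced bases \citep{devore2013}, from \citet{siegel2022}, and from the elliptical potential lemma \citep{abbasi2011}. We apply it to the deletions in reverse order, and separately to the $s$ worst deletions for each $s$.

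\section{Function Encoders with Weight Decay}

Let $\cH$ be a real Hilbert space, for example $L^2$ of an input distribution or of a shared sample, and let $f=(f_1,\dots,f_N)\in\cH^N$ be the tasks. We give $\R^N$ and $\cH^N$ the inner products that average over tasks. For $\psi\in\cH$ and $c\in\R^N$, write $\psi\otimes c=(c_1\psi,\dots,c_N\psi)$, so that $\norm{\psi\otimes c}=\norm\psi\norm c$.

A function encoder of width $n$ has basis functions $s_p\psi_p$, where $\psi_p$ belongs to a bounded dictionary $\cD\subset\cH$ and $s_p$ is a scalar gain. Let $b_p\in\R^N$ collect the coefficients of the $p$th function across tasks. The training objective is
\begin{equation}\label{eq:wd}
\cL\Bigl(\sum_{p=1}^n s_p\psi_p\otimes b_p\Bigr)+\frac\lambda2\sum_{p=1}^n\bigl(s_p^2+\norm{b_p}^2\bigr),
\qquad \cL(g)=\tfrac12\norm{f-g}^2 .
\end{equation}
Minimizing over the $b_p$ is the usual ridge regression for each task. The penalty on $s_p$ is weight decay. Without it, the ridge penalty could be evaded by rescaling the basis.

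Put $c_p=s_pb_p$. The smallest penalty compatible with $c_p$ is $\lambda\norm{c_p}$, so \eqref{eq:wd} reduces to a group lasso \citep{neyshabur2015,shenouda2024}:
\begin{equation}\label{eq:J}
J=\cL(g)+\lambda\sum_{p=1}^n a_p,\qquad g=\sum_{p=1}^n\psi_p\otimes c_p,\qquad a_p=\norm{c_p}.
\end{equation}
We call $a_p$ the \emph{magnitude} of $\psi_p$ and $\sum_pa_p$ the \emph{mass} of the model. Unless stated otherwise, $\lambda>0$.

Our upper bounds allow any differentiable loss $\cL\ge0$ that is $\beta$-smooth for some $\beta>0$:
\begin{equation}\label{eq:smooth}
\cL(g+h)\le\cL(g)+\ip{\nabla\cL(g)}{h}+\frac\beta2\norm h^2\qquad\text{for all }g,h\in\cH^N .
\end{equation}
The squared loss in \eqref{eq:wd} has $\beta=1$. Convexity is not required. The loss may also depend on further trainable parameters, such as later layers of a network, provided that \eqref{eq:smooth} holds with the same $\beta$ throughout. Since $\cL\ge0$, the mass is always at most $J/\lambda$.

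A model is \emph{stationary} if, for every $p$ with $a_p>0$,
\begin{equation}\label{eq:stat}
\ip{\nabla\cL(g)}{\psi_p\otimes h}=-\lambda\ip{c_p}{h}/a_p\qquad\text{for all }h\in\R^N .
\end{equation}
Every critical point of \eqref{eq:wd} in the gains and coefficients satisfies \eqref{eq:stat}, with $s_p^2=\norm{b_p}^2=a_p$. Stationarity alone says nothing about accuracy, since the zero model is stationary.

\subsection{Redundancy Is Measured by Widths}

Fix a positive nonincreasing sequence $\delta_0\ge\delta_1\ge\cdots$ that bounds the Kolmogorov widths of $\cD$. That is, for each $j$ some subspace of dimension at most $j$ lies within distance $\delta_j$ of every $\psi\in\cD$. In particular $\norm\psi\le\delta_0$. Define
\begin{equation}\label{eq:r}
r(k)=\frac1{k^2}\sum_{j=0}^{k-1}\delta_j^2 .
\end{equation}
Averages of a nonincreasing sequence are nonincreasing, so
\begin{equation}\label{eq:rmono}
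r(n)\le\frac kn\,r(k)\qquad\text{for }n\ge k .
\end{equation}
The constant sequence $\delta_j=\delta_0$ is always valid and gives $r(k)=\delta_0^2/k$. If the basis functions are frozen during pruning, $\cD$ can be the finite set of trained functions.

\section{Pruning One Basis Function at a Time}

Algorithm~\ref{alg} alternates deletion, refitting and fine-tuning. Let $g$ be the output before a deletion. To \emph{refit} is to choose the surviving coefficients $c'_q$, with output $g'$, to minimize the convex function
\begin{equation}\label{eq:refit}
Q(c')=\cL(g)+\ip{\nabla\cL(g)}{g'-g}+\frac\beta2\norm{g'-g}^2+\lambda\sum_q\norm{c'_q}.
\end{equation}
By \eqref{eq:smooth}, $Q$ bounds the new objective from above. For the squared loss, $Q$ equals the new objective, so refitting means retraining the gains and coefficients. Its result is already stationary, and fine-tuning is then optional.

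\begin{algorithm}[ht]
\caption{Iterative Train-Then-Prune}\label{alg}
\begin{algorithmic}[1]
\Require A stationary model of width $B$, a target width $1\le k<B$, a deletion rule
\For{$n=B,B-1,\dots,k+1$}
\State Delete the basis function chosen by the rule
\State Refit the remaining $n-1$ coefficient vectors using \eqref{eq:refit}
\State Fine-tune by any method that does not increase $J$ and ends at a stationary model
\EndFor
\State \Return The model of width $k$
\end{algorithmic}
\end{algorithm}

We write $J_n$ for the objective of the stationary model of width $n$, and consider three rules. Ties are broken arbitrarily.
\begin{itemize}
\item \textbf{Magnitude.} Delete a function with the smallest $a_p$. Fine-tuning leaves the surviving $\psi_p$ unchanged, but may change all other parameters.
\item \textbf{Randomized magnitude.} Delete a function drawn uniformly from the $\lceil n/2\rceil$ of smallest magnitude. Fine-tuning may also move the $\psi_p$ within $\cD$.
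\item \textbf{Leverage.} Delete a function with the smallest $a_p\tau_p/(1-\tau_p)$, where
\begin{equation}\label{eq:lev}
\tau_p=a_p\ip{\psi_p}{(A+\tfrac\lambda\beta I)^{-1}\psi_p}\in[0,1),\qquad A=\sum_qa_q\ip{\psi_q}{\cdot}\psi_q .
\end{equation}
Fine-tuning may also move the $\psi_p$ within $\cD$.
\end{itemize}
The score of \citet{low2025} is a diagonal entry of the coefficient covariance after PCA truncation. When the coefficients are centered and the truncation discards nothing, it is proportional to $\norm{b_p}^2=a_p$. In that case their algorithm is magnitude pruning done in one shot.

All of our upper bounds start from the following estimate.

\begin{prop}\label{prop:step}
Delete a set $P$ of functions from a stationary model and refit. Let $h_q\in\R^N$ be any vectors such that $h_q=-c_q$ for $q\in P$, and $h_q=0$ whenever $a_q=0$. Then the objective increases by at most
\begin{equation}\label{eq:step}
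\frac\beta2\Bigl\lVert\sum_q\psi_q\otimes h_q\Bigr\rVert^2+\frac\lambda2\sum_{q\notin P,\ a_q>0}\frac{\norm{h_q}^2}{a_q}.
\end{equation}
If $N=1$ and $|h_q|\le a_q$ for every $q$, the second term can be omitted.
\end{prop}

\begin{proof}
The coefficients $c_q+h_q$ vanish on $P$, so they are a candidate in \eqref{eq:refit}. By \eqref{eq:stat},
\[
Q(c+h)-J=\frac\beta2\Bigl\lVert\sum_q\psi_q\otimes h_q\Bigr\rVert^2
+\lambda\sum_{a_q>0}\Bigl(\norm{c_q+h_q}-a_q-\frac{\ip{c_q}{h_q}}{a_q}\Bigr).
\]
The bracket is zero for $q\in P$. It is also zero if $N=1$ and $|h_q|\le a_q$. In general it is at most $\norm{h_q}^2/(2a_q)$, because $\norm{c_q+h_q}\le(\norm{c_q+h_q}^2+a_q^2)/(2a_q)$.
\end{proof}

\section{Determining the Cost of Pruning}

We measure the quality of the wide model by a number $M>0$ with $J_B\le\lambda M$. For example, suppose the $B$ trained functions can achieve zero loss with mass $M$. Minimizing \eqref{eq:J} over the coefficients then gives $J_B\le\lambda M$ for every $\lambda$. We call this the \emph{realizable case}.

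\subsection{Bounds for Magnitude Pruning}

\begin{thm}\label{thm:mag}
There is a universal constant $C\ge1$ with the following property. Let $\cL\ge0$ be $\beta$-smooth, let $J_B\le\lambda M$, and suppose that
\[
\xi:=\frac{\beta M\,r(k)}{\lambda}\le C^{-3}.
\]
Then Algorithm~\ref{alg} with the magnitude rule satisfies
\begin{equation}\label{eq:main}
J_k\le J_B+C\lambda M\xi^{1/3}\le2\lambda M .
\end{equation}
For a single output, $N=1$, it satisfies the stronger bound
\begin{equation}\label{eq:main1}
J_k\le J_B+C\beta M^2r(k).
\end{equation}
With the randomized magnitude rule, the same conclusions hold with probability at least $0.99$.
\end{thm}

The proof is given in Appendix~\ref{app:mag}. In the realizable case we may choose $\lambda=C^3\beta Mr(k)$. The pruned model then has mass at most $2M$ and loss
\begin{equation}\label{eq:rate}
\cL(g)\le2C^3\,\frac{\beta M^2}{k^2}\sum_{j<k}\delta_j^2 .
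\end{equation}
Neither $B$ nor $N$ appears, and neither does a condition number. Correlation between basis functions improves the bound, because it makes the widths smaller. If $\delta_j=(1+j)^{-\alpha}$, then $r(k)$ has order $k^{-1-2\alpha}$ for $\alpha<1/2$, order $k^{-2}\log k$ for $\alpha=1/2$, and order $k^{-2}$ for $\alpha>1/2$.

\subsection{Bounds for Leverage Pruning}

When $\cH$ is an $L^2$ space, $A$ in \eqref{eq:lev} is the integral operator of the learned kernel $\sum_ps_p^2\psi_p(x)\psi_p(x')$. Its effective dimension at width $n$ is
\[
D_n=\sum_{p=1}^n\tau_p=\operatorname{tr}\bigl(A(A+\tfrac\lambda\beta I)^{-1}\bigr),
\]
which can be computed from the $n\times n$ Gram matrix of the basis.

\begin{thm}\label{thm:lev}
Let $\cL\ge0$ be $\beta$-smooth, and run Algorithm~\ref{alg} with the leverage rule.
\begin{enumerate}[label=(\alph*)]
\item If $D_n\le D<k$ for all $k<n\le B$, then $J_k\le(1-D/k)^{-1/2}J_B$.
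\item If $J_B\le\lambda M$ and $\lambda\ge8\beta M\delta_{\lfloor k/2\rfloor}^2/k$, then $J_k\le2J_B$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:lev}. Part (a) gives a stopping criterion. For $0<\varepsilon\le1/2$, the objective is within a factor $1+\varepsilon$ of $J_B$ as long as the width is at least $1/\varepsilon$ times the largest effective dimension seen so far. In the realizable case, part (b) gives mass at most $2M$ and loss
\begin{equation}\label{eq:levrate}
\cL(g)\le16\,\beta M^2\,\delta_{\lfloor k/2\rfloor}^2/k .
\end{equation}

\subsection{Matching Lower Bounds}

The lower bounds hold in the simplest setting: one task, the squared loss, frozen functions, and a global minimizer of $J$ at every width.

\begin{thm}\label{thm:lower}
Let $k\ge1$. In each case below there is a finite, linearly independent dictionary and a task $f$ that it represents exactly with mass at most $1$, such that the stated conclusion holds.
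\begin{enumerate}[label=(\alph*)]
\item Given any positive nonincreasing sequence $(\delta_j)$, the widths are at most $\delta_j$, and for every $\lambda\ge0$ the magnitude rule ends with
$\norm{f-g}^2\ge\frac1{9k^2}\sum_{j=1}^k\delta_j^2$.
\item Given any such sequence, the widths are at most $\delta_j$, and every combination $g$ of $k$ dictionary elements has $\norm{f-g}^2\ge\delta_{2k}^2/(4k)$.
\item The widths satisfy $r(k)\le3/k^2$, but with $\lambda=0$ the magnitude rule ends with $\norm{f-g}^2\ge1/4$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:lower}. Part (a) matches \eqref{eq:rate} up to a universal constant times $1+\delta_0^2/\delta_1^2$. For widths $(1+j)^{-\alpha}$, part (b) shows that leverage pruning has the best possible order for every $\alpha\ge0$. By parts (a) and (b), the magnitude rule has the best possible worst-case order exactly when $\alpha<1/2$. Part (c) shows that weight decay cannot be dropped from Theorem~\ref{thm:mag}.

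\subsection{The Number of Rounds}

Implementations often delete many functions between refits. Consider a schedule of widths $B=n_0>n_1>\dots>n_R=k$. Round $t$ deletes the $n_t-n_{t+1}$ functions of smallest magnitude, and then refits and fine-tunes as before. Define
\[
p_t=1-\frac{n_{t+1}}{n_t},\qquad S=\sum_{t=0}^{R-1}p_t^2 .
\]

\begin{thm}\label{thm:rounds}
Fix any schedule.
\begin{enumerate}[label=(\alph*)]
\item Let $\cL\ge0$ be $\beta$-smooth. If $J_B\le\lambda M$ and $\lambda\ge2\beta\delta_0^2MS$, then $J_k\le J_B+2\beta\delta_0^2M^2S$. Here fine-tuning may move the functions within $\cD$.
\item There are $B$ functions of norm at most $1$, and one task that they represent exactly with mass $1$, such that for every $\lambda>0$ the schedule ends with
\[
\norm{f-g}^2\ge\frac{\min\{1,S\}}{12}\ge\frac1{48}\min\Bigl\{1,\frac{\log^2(B/k)}R\Bigr\}.
\]
Here the loss is squared, the functions are frozen, and each width uses the global minimizer that gives equal coefficients to equal functions.
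\item If $0<\varepsilon\le1/2$, $k\ge1/\varepsilon$ and $B\ge2k$, some schedule has $S\le2\varepsilon$ and $R\le1+2\log^2(B/k)/\varepsilon$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:rounds}. Thus, in the realizable case with $\beta=\delta_0=M=1$ and tuned weight decay, the worst-case loss of a schedule has order $\min\{1,S\}$ for the squared loss. One-shot pruning to half the width or less can leave a constant error. So can deleting a fixed percentage in each round, however large the final width is.

\section{An Illustrative Example with ReLU Basis Functions}

Let $\mu$ be a probability distribution with bounded density on the unit ball of $\R^d$. Take $\cH=L^2(\mu)$ and the dictionary
\[
\psi_\omega(x)=\max\{0,\ip{\omega}{(x,1)}\},\qquad\omega\in\mathbb S^d\subset\R^{d+1}.
\]
By homogeneity, \eqref{eq:wd} is then a shallow ReLU network with $N$ outputs and ordinary weight decay. Assume that $f=\int\psi_\omega\otimes d\nu(\omega)$ for an $\R^N$-valued measure $\nu$ of total variation at most $M$. This is the multi-output variation class of \citet{shenouda2024}, with our averaged norm on the outputs.

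\begin{cor}\label{cor:relu}
Let $k\ge2$ and use the squared loss. Start with more than $k$ neurons whose directions form a $k^{-2}$-net of $\mathbb S^d$, and minimize $J$ over their coefficients. For a suitable $\lambda$ depending only on $M,k,d,\mu$ and the rule, Algorithm~\ref{alg} returns $k$ neurons of mass at most $4M$ with
\[
\frac1N\sum_{j=1}^N\norm{f_j-g_j}_{L^2(\mu)}^2\le C_{d,\mu}\,M^2\,k^{-1-3/d}.
\]
This holds for the leverage rule when $d\ge1$, for the magnitude rule when $d\ge4$, and with probability at least $0.99$ for the randomized magnitude rule when $d\ge4$. For the two magnitude rules, $k^{-1-3/d}$ is replaced by $k^{-2}\log k$ when $d=3$ and by $k^{-2}$ when $d\le2$.
\end{cor}

The proof is given in Appendix~\ref{app:relu}. For uniform $\mu$, $d\ge2$ and $N=1$, \citet{siegel2024} show that width-$k$ networks with mass bounded by a fixed constant cannot approximate the unit ball of this class with a squared-error exponent larger than $1+3/d$. For $d\ge4$, deleting the smallest neuron and refitting therefore achieves the same exponent as the best such networks. The initial net can be taken of size polynomial in $k$ for fixed $d$, but its size grows exponentially with $d$.

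\section{Conclusion \& Future Work}

We have shown how much is lost when one layer is pruned gradually under weight decay and a smooth loss. The error of magnitude pruning is governed by the average of the first $k$ squared widths, and the error of leverage pruning by the squared width at $k/2$. These agree for slowly decaying widths, where the simple rule already has the optimal order.

Our bounds concern the objective that is trained, and transfer to unseen tasks needs a separate generalization argument. We assume exact stationarity in the coefficients, and the constant in Theorem~\ref{thm:mag} is large and has not been optimized. The smoothness assumption excludes ReLU activations after the pruned layer. It remains open whether the deterministic magnitude rule keeps its rate when the basis functions are retrained by gradient descent.

\section{Reproducibility Statement}

This paper contains no experiments. The appendix proves all remaining results using only standard linear algebra, convexity and probability. The lower bound of \citet{siegel2024} is used only to interpret Corollary~\ref{cor:relu}.

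\appendix

\section{Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:mag}}\label{app:mag}

We first prove two lemmas. The first says that, in any order, the elements of a dictionary are on average well approximated by small combinations of their predecessors. We write $|w|$ for the ordinary Euclidean norm.

\begin{lem}\label{lem:seq}
Let $\phi_1,\dots,\phi_K\in\cD$ and $0<\gamma\le1$. Define
\[
e_n=\min_{|w|^2\le\gamma}\Bigl\lVert\phi_n-\sum_{i<n}w_i\phi_i\Bigr\rVert^2 .
\]
Then $\sum_{n=1}^Ke_n\le C_1\gamma^{-2}\sum_{j<K}\delta_j^2$, where $C_1=41472$.
\end{lem}

\begin{proof}
Let $e_{(1)}\ge\dots\ge e_{(K)}$ be the sorted values. Fix $s$ with $e:=e_{(s)}>0$, and let $T$ consist of $s$ indices with $e_n\ge e$. Let $G$ be the Gram matrix of $(\phi_n)_{n\in T}$, taken in the original order, with eigenvalues $\sigma_1\ge\dots\ge\sigma_s$.

Put $\rho=e/\gamma$. For every $n\in T$ and every $w$,
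\[
\Bigl\lVert\phi_n-\sum_{i<n}w_i\phi_i\Bigr\rVert^2+\rho|w|^2\ge e .
\]
Indeed, the first term is at least $e$ if $|w|^2\le\gamma$, and the second is at least $e$ otherwise. The successive Schur complements of $\rho I+G$ equal $\rho$ plus the minimum of the left side over $w$ supported on the earlier indices of $T$. Each is therefore at least $\rho(1+\gamma)$, so $\det(I+G/\rho)\ge(1+\gamma)^s$. Using $\log(1+\gamma)\ge\gamma/2$ and $\log(1+y)\le3y^{1/3}$, we obtain
\[
\frac{s\gamma}2\le3\Bigl(\frac\gamma e\Bigr)^{1/3}\sum_{i=1}^s\sigma_i^{1/3},
\qquad\text{that is,}\qquad
e\le\frac{216}{\gamma^2s^3}\Bigl(\sum_{i=1}^s\sigma_i^{1/3}\Bigr)^3 .
\]

By the Eckart--Young theorem and the definition of the widths, $\sum_{i>j}\sigma_i\le s\delta_j^2$ for every $j$. Taking $j=\lfloor i/2\rfloor$ gives $\sigma_i\le2s\delta_{\lfloor i/2\rfloor}^2/i$. H\"older's inequality and $\sum_{i\le s}i^{-3/4}\le4s^{1/4}$ now give
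\[
\Bigl(\sum_{i\le s}\sigma_i^{1/3}\Bigr)^3
\le\Bigl(\sum_{i\le s}i^{-3/4}\Bigr)^2\sum_{i\le s}i^{3/2}\sigma_i
\le32\,s^{3/2}\sum_{i\le s}i^{1/2}\delta_{\lfloor i/2\rfloor}^2 .
\]
Hence
\[
e_{(s)}\le6912\,\gamma^{-2}s^{-3/2}\sum_{i\le s}i^{1/2}\delta_{\lfloor i/2\rfloor}^2,
\]
which also holds when $e_{(s)}=0$. Sum over $s$, and use $\sum_{s\ge i}s^{-3/2}\le3i^{-1/2}$ and $\sum_{i=1}^K\delta_{\lfloor i/2\rfloor}^2\le2\sum_{j<K}\delta_j^2$.
\end{proof}

\begin{lem}\label{lem:absorb}
In a stationary model, let $a_p\le\bar a$. Let $w$ be supported on indices $q\ne p$ with $a_q\ge a_p$, and suppose that $|w|^2\le\gamma\le1$. Put $e=\norm{\psi_p-\sum_qw_q\psi_q}^2$. Deleting $\psi_p$ and refitting increases $J$ by at most
\begin{equation}\label{eq:cost}
\frac\beta2\bar a^2e+\frac\lambda2\bar a\gamma .
\end{equation}
If $N=1$, the second term can be omitted.
\end{lem}

\begin{proof}
If $a_p=0$, apply Proposition~\ref{prop:step} with $h=0$. Otherwise take $h_p=-c_p$ and $h_q=w_qc_p$ for $q\ne p$. The first term of \eqref{eq:step} is $\frac\beta2a_p^2e$. On the support of $w$ we have $\norm{h_q}^2/a_q\le w_q^2a_p$, which bounds the second term. Finally, $\norm{h_q}\le a_p\le a_q$ on that support, which gives the case $N=1$.
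\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mag}]
Take $C=5400\,C_1$. Let $\chi=1$ if $N=1$, and $\chi=1/3$ otherwise. Since $\xi\le1$, it suffices to prove $J_k\le J_B+C\lambda M\xi^\chi$. The hypothesis gives $C\xi^\chi\le1$.

For $n\ge k$, put $\xi_n=\beta Mr(n)/\lambda$. By \eqref{eq:rmono}, $0<\xi_n\le(k/n)\xi\le1$. Put $\gamma_n=1$ if $N=1$, and $\gamma_n=\xi_n^{1/3}$ otherwise. In both cases $\xi_n/\gamma_n^2=\xi_n^\chi$. Below, terms arising from the second term of \eqref{eq:cost} are omitted when $N=1$.

\emph{The magnitude rule.}
Consider the completed run, and let $\phi^{(n)}$ be the function deleted at width $n$. Divide the widths into blocks $K<n\le\min\{2K,B\}$, where $K=2^ik$ and $i\ge0$. In each block, apply Lemma~\ref{lem:seq} with $\gamma=\gamma_K$ to the sequence
\[
\phi^{(K+1)},\ \phi^{(K+2)},\ \dots,\ \phi^{(\min\{2K,B\})},
\]
which lists the deletions in reverse order. It has at most $K$ members, so the resulting errors satisfy $\sum_ne_n\le C_1\gamma_K^{-2}K^2r(K)$.

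The predecessors of $\phi^{(n)}$ in this sequence are deleted after it. Because the functions are frozen, they are all present at width $n$. By the magnitude rule, their magnitudes at that time are at least that of $\phi^{(n)}$. If $J_n\le2\lambda M$, the mass is at most $2M$, so the magnitude of $\phi^{(n)}$ is at most $2M/K$. In that case Lemma~\ref{lem:absorb} and the monotonicity of fine-tuning give
\begin{equation}\label{eq:z}
J_{n-1}-J_n\le z_n:=\frac{2\beta M^2}{K^2}e_n+\frac{\lambda M}K\gamma_K .
\end{equation}
The sum of the $z_n$ over one block is at most
\[
\lambda M\bigl(2C_1\xi_K/\gamma_K^2+\gamma_K\bigr)\le3C_1\lambda M\xi_K^\chi\le3C_1\lambda M\,2^{-i\chi}\xi^\chi .
\]
Since $\sum_{i\ge0}2^{-i/3}<5$, the sum of all the $z_n$ is at most $15C_1\lambda M\xi^\chi\le\lambda M$. This bound on $\sum_nz_n$ does not assume anything about the objective values. Starting from $J_B\le\lambda M$, downward induction on $n$ therefore shows that $J_n\le2\lambda M$ throughout. Thus \eqref{eq:z} holds at every step, and summing it proves the claim.

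\emph{The randomized magnitude rule.}
Condition on the run down to width $n>k$, and suppose that $J_n\le2\lambda M$. List the $\lceil n/2\rceil$ candidates in nonincreasing order of magnitude. Each has rank greater than $n/2$ among all $n$ magnitudes, so its magnitude is at most $\bar a=4M/n$. Apply Lemma~\ref{lem:seq} to this list with $\gamma=\gamma_n$. The predecessors of each candidate have magnitude at least its own, so Lemma~\ref{lem:absorb} applies to every candidate. Let $Z_n\ge0$ be the bound \eqref{eq:cost} for the candidate that is drawn. If instead $J_n>2\lambda M$, set $Z_n=0$. In either case the conditional expectation of $Z_n$ is at most
\[
\frac{8\beta M^2}{n^2}\cdot\frac{C_1\gamma_n^{-2}n^2r(n)}{n/2}+\frac{2\lambda M}n\gamma_n
\le\frac{18C_1\lambda M}n\,\xi_n^\chi .
\]
Since $\sum_{n>k}n^{-1}(k/n)^\chi\le1/\chi\le3$, we obtain $\mathbb E\sum_nZ_n\le54C_1\lambda M\xi^\chi$. By Markov's inequality, with probability at least $0.99$,
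\[
\sum_nZ_n\le C\lambda M\xi^\chi\le\lambda M .
\]
On this event, the same downward induction gives $J_n\le2\lambda M$ and $J_{n-1}\le J_n+Z_n$ at every step. This argument uses only the functions present at the current width, so they may change during fine-tuning.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lev}}\label{app:lev}

\begin{proof}
Consider a stationary model of width $n$ and mass $M_n$. We first show that deleting $\psi_p$ costs at most $\frac\lambda2a_p\tau_p/(1-\tau_p)$. This is clear if $a_p=0$. Otherwise, apply Proposition~\ref{prop:step} with $h_p=-c_p$ and $h_q=w_qc_p$, where $w$ is supported on the other functions of positive magnitude. Let $A_{-p}$ be $A$ without its $p$th term. The cost is at most
\[
\frac{a_p^2}2\min_w\Bigl\{\beta\Bigl\lVert\psi_p-\sum_qw_q\psi_q\Bigr\rVert^2+\lambda\sum_q\frac{w_q^2}{a_q}\Bigr\}
=\frac{\lambda a_p^2}2\ip{\psi_p}{(A_{-p}+\tfrac\lambda\beta I)^{-1}\psi_p}
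=\frac\lambda2\,\frac{a_p\tau_p}{1-\tau_p}.
\]
The first equality is the value of a ridge regression, and the second is the Sherman--Morrison formula.

Let $z=\min_pa_p\tau_p/(1-\tau_p)$. If $z>0$, then $a_p\ge z(1/\tau_p-1)$ for every $p$. Cauchy--Schwarz gives $\sum_p1/\tau_p\ge n^2/D_n$, so $M_n\ge zn(n-D_n)/D_n$. Since $D_n<n$ and $\lambda M_n\le J_n$,
\begin{equation}\label{eq:levstep}
J_{n-1}\le J_n\Bigl(1+\frac{D_n}{2n(n-D_n)}\Bigr).
\end{equation}
This also holds if $z=0$. Part (a) follows from $1+y\le e^y$ and
\[
\sum_{n>k}\frac D{n(n-D)}\le\int_k^\infty\frac{D\,dy}{y(y-D)}=\log\frac k{k-D}.
\]

For part (b), let $j=\lfloor k/2\rfloor$. By the definition of the widths, the eigenvalues of $A$ after the first $j$ sum to at most $M_n\delta_j^2$. Hence $D_n\le j+\beta M_n\delta_j^2/\lambda$. If $J_n\le2J_B$, then $M_n\le2M$, and so $D_n\le3k/4$. Suppose this holds at all widths from $B$ down to $n$. Multiplying \eqref{eq:levstep} over those widths as in part (a), with $D=3k/4$, gives $J_{n-1}\le2J_B$. Downward induction completes the proof.
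\end{proof}

\section{Lower Bounds and Schedules}

For one task and the squared loss, the coefficients minimize $J$ if $\ip{\psi_p}{f-g}=\lambda\operatorname{sign}(c_p)$ whenever $c_p\ne0$, and $|\ip{\psi_p}{f-g}|\le\lambda$ whenever $c_p=0$. For linearly independent functions the minimizer is unique. In this appendix, the vectors denoted by $e$ or $e'$ with a subscript are orthonormal.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
(a) Put $\zeta=\delta_{2k}$. For $1\le i\le k$, define
\[
\psi_i=\delta_ie_i,\qquad\psi'_i=\sqrt{\delta_0^2-\zeta^2}\,e_0+\zeta e'_i,
\qquad\text{and let}\qquad
f=\frac1{3k}\sum_i\psi_i+\frac2{3k}\sum_i\psi'_i .
\]
These $2k$ functions are linearly independent and have norm at most $\delta_0$. For $1\le j<2k$, they lie within $\delta_j$ of the span of $e_0,\dots,e_{\min\{j-1,k\}}$. Their widths vanish for $j\ge2k$.

Every row of the Gram matrix of the $\psi'_i$ sums to $\Lambda=k(\delta_0^2-\zeta^2)+\zeta^2\ge\delta_0^2$. If $\lambda\ge2\Lambda/(3k)$, the minimizer is zero at every width, and the error $\norm f^2$ satisfies the claimed bound. Otherwise, as long as all the $\psi'_i$ are present, the coefficients of the $\psi'_i$ and of the surviving $\psi_i$ are respectively
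\[
\frac2{3k}-\frac\lambda\Lambda>0\qquad\text{and}\qquad\max\Bigl\{0,\frac1{3k}-\frac\lambda{\delta_i^2}\Bigr\}.
\]
The first is strictly larger, because $\Lambda\ge\delta_i^2$. The rule therefore deletes exactly $\psi_1,\dots,\psi_k$. These are orthogonal to the survivors, so the squared error is at least $\sum_{i=1}^k\delta_i^2/(9k^2)$.

(b) Take the $2k$ functions $\delta_{2k}e_i$, and let $f$ be their average. Any choice of $k$ of them omits $k$ orthogonal components, each of squared norm $\delta_{2k}^2/(4k^2)$.

(c) Put $\zeta=1/(5k^2)$. Take the $k+2$ linearly independent functions
\[
\psi_*=e_*,\qquad\psi_0=\frac1{\sqrt2}\Bigl(e_0+\frac1{\sqrt k}\sum_{i=1}^ke_i\Bigr),\qquad\psi_i=\zeta e_i\quad(1\le i\le k).
\]
We may take $\delta_0=\delta_1=1$ and $\delta_j=\zeta$ for $j\ge2$, which gives $r(k)\le3/k^2$. Let $f=\frac12\psi_*+\frac1{6k}\psi_0+\frac1{3k}\sum_{i=1}^k\psi_i$. The rule first deletes $\psi_0$. Least squares then leaves the coefficient of $\psi_*$ at $1/2$ and gives each remaining $\psi_i$ the coefficient
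\[
\frac1{3k}+\frac1{6k\sqrt{2k}\,\zeta}>\frac5{6\sqrt2}>\frac12 .
\]
The rule next deletes $\psi_*$, which leaves a squared error of at least $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

\begin{proof}
(a) Suppose that $J_{n_t}\le2\lambda M$. The functions deleted in round $t$ are the smallest fraction $p_t$, so their total magnitude is at most $2Mp_t$. Apply Proposition~\ref{prop:step} with $h_q=0$ on the survivors. The round costs at most $2\beta\delta_0^2M^2p_t^2$. These quantities sum to $2\beta\delta_0^2M^2S\le\lambda M$, so the supposition holds in every round by induction.

(b) Put $\pi_t=p_t/2$ and $S'=\sum_t\pi_t^2=S/4$. Let $u_0,\dots,u_{R-1}$ be mutually orthogonal, orthogonal to $e_0$, and of squared norm $1/(1+S')$. Define
\[
m_t=e_0-\sum_{i<t}\pi_iu_i\quad(0\le t\le R),\qquad
z_t=m_t+(1-\pi_t)u_t\quad(t<R),\qquad z_R=m_R .
\]
The basis consists of $n_t-n_{t+1}$ copies of $z_t$ for each $t<R$, and $k$ copies of $z_R$. The task is $f=e_0=m_0$. Direct calculation gives $\norm{z_t}^2\le2$, $\ip{z_t}f=1$, and
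\[
m_t=\pi_tz_t+(1-\pi_t)m_{t+1}\quad(t<R),\qquad\ip{z_l}{m_t}=\norm{m_t}^2\quad(l\ge t).
\]
Thus $m_t$ is a convex combination of $z_t,\dots,z_R$ with positive weights. In particular, $f$ has a representation of mass $1$. Since $z_t-m_{t+1}=u_t$, the $R+1$ vectors $z_t$ span a space of dimension $R+1$ and are linearly independent.

If $\lambda\ge1$, the minimizer is always zero and the squared error is $1$. Let $\lambda<1$, and suppose that the survivors are exactly the copies of $z_t,\dots,z_R$. The output $g=(1-\lambda)m_t/\norm{m_t}^2$ satisfies $\ip{z_l}{f-g}=\lambda$ for every $l\ge t$, so it is optimal. By linear independence, the total coefficient of each $z_l$ is determined. Up to the common factor $(1-\lambda)/\norm{m_t}^2$, each copy of $z_l$ with $t\le l<R$ has coefficient
\[
\frac{\pi_l}{p_ln_l}\prod_{t\le i<l}(1-\pi_i)=\frac1{2n_t}\prod_{t\le i<l}\frac{1-\pi_i}{1-p_i}.
\]
Each copy of $z_R$ has twice the value of the right side at $l=R$. Every factor in the last product exceeds $1$, so the copies of $z_t$ are strictly the smallest. Round $t$ deletes exactly these copies.

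By induction, only copies of $m_R$ remain at the end. The squared distance from $f$ to their span is
\[
1-\frac1{\norm{m_R}^2}=\frac{S'}{1+2S'}=\frac S{4+2S}\ge\frac{\min\{1,S\}}6 .
\]
Divide the task and all the functions by $\sqrt2$. This makes their norms at most $1$, halves the squared error, and only rescales $\lambda$. The first inequality follows.

For the second inequality, put $\ell_t=\log(n_t/n_{t+1})$ and $L=\sum_t\ell_t=\log(B/k)$. Then $p_t=1-e^{-\ell_t}\ge\frac12\min\{1,\ell_t\}$. If some $\ell_t\ge1$, then $S\ge1/4$. Otherwise Cauchy--Schwarz gives $S\ge L^2/(4R)$.

(c) Put $p=\varepsilon/L<1$. At width $n$, delete $\max\{1,\lfloor pn\rfloor\}$ functions, or fewer if needed to stop at $k$. Every round except the last has $p_t\ge p/2$. Since $\sum_tp_t\le\sum_t\ell_t=L$, we get $R\le1+2L/p$. Rounds that delete at least two functions have $p_t\le p$ and contribute at most $pL=\varepsilon$ to $S$. The other rounds contribute at most $\sum_{n>k}n^{-2}\le1/k\le\varepsilon$.
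\end{proof}

\section{Proof of Corollary~\ref{cor:relu}}\label{app:relu}

The width estimate below is known \citep{siegel2024}. We include its short proof.

\begin{proof}
Write $\tilde x=(x,1)$, so that $|\tilde x|\le\sqrt2$. Let $|\omega-\omega_0|\le\zeta\le1/4$, and compare $\psi_\omega(x)$ with
\[
\ip\omega{\tilde x}\,\mathbf 1\{\ip{\omega_0}{\tilde x}>0\}.
\]
The two functions differ only on the slab $|\ip{\omega_0}{\tilde x}|\le\sqrt2\zeta$, and there by at most $\sqrt2\zeta$. Write $\omega_0=(w,b)$. If $|w|<1/2$, the slab misses the unit ball, because $|b|-|w|>(\sqrt3-1)/2>\sqrt2/4$. Otherwise its thickness is at most $4\sqrt2\zeta$, and its measure is $O(\zeta)$. The squared $L^2(\mu)$ error is therefore $O(\zeta^3)$. For fixed $\omega_0$, the comparison functions lie in a space of dimension $d+1$. Letting $\omega_0$ range over a $\zeta$-net of size $O(\zeta^{-d})$ shows that we may take
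\[
\delta_j^2=C'(1+j)^{-3/d}
\]
for some $C'\ge1$ depending only on $d$ and $\mu$.

Now move the measure $\nu$ to the nearest points of the initial $k^{-2}$-net. This gives coefficients of mass at most $M$. Since $\norm{\psi_\omega-\psi_{\omega'}}\le\sqrt2|\omega-\omega'|$, their output is within $\sqrt2Mk^{-2}$ of $f$. Hence
\[
J_B\le\lambda M+M^2k^{-4}\le2\lambda M\qquad\text{whenever }\lambda\ge Mk^{-4}.
\]
For the magnitude rules choose $\lambda=2C^3Mr(k)$, and for the leverage rule choose $\lambda=16M\delta_{\lfloor k/2\rfloor}^2/k$. Both choices are at least $Mk^{-4}$. Theorems~\ref{thm:mag} and~\ref{thm:lev}(b), with $\beta=1$ and $2M$ in place of $M$, give $J_k\le4\lambda M$, with probability at least $0.99$ for the randomized rule. The final mass is then at most $4M$, and $\norm{f-g}^2\le8\lambda M$. Substituting the widths into \eqref{eq:r} gives the stated rates.
\end{proof}

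\end{document}
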